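# A Critical Update Probability for Randomized Frequency Control over Lossless Scattering Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a small step size makes randomized block updates safe when a primal-dual frequency controller communicates with the grid through a delayed, unfiltered scattering channel. We study a packet-based realization of the loop, linearized on a fixed active set, with separable costs and generators at distinct buses. With midpoint encoding of the outgoing wave, the answer is no. Each unsaturated generator has an explicit critical update probability, independent of the step size, the delay and the line data. If all generators are above their critical values, the loop is mean-square stable for all small steps. If one is below, it is unstable for all small steps, although the full-update loop is stable. Dissipative encoding removes this threshold, but for a small common update probability $p$ the critical step size is of order $p^2$, so randomization increases the work per unit time. These results are uniform over delays bounded away from zero. For midpoint encoding and delays in a compact interval, we also prove instability of sample paths, provided no probability is exactly critical. Superpolynomial amplification occurs with probability tending to one. Divergence is almost sure, outside a proper subspace of initial states, when only generators below their thresholds are randomized.

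## 1. Introduction

A centralized secondary frequency controller must solve a constrained dispatch problem while exchanging delayed signals with the grid. Scattering variables make a constant delay lossless [2,3], and they have been used to protect optimization dynamics against delays [4]. Liu, Yang and Lei [1] combine this interface with randomized block-coordinate (RBC) updates to reduce the computation at the control center. They argue that the sampling error is of second order in the step size $\varepsilon$, so that any positive block probabilities are admissible once $\varepsilon$ is small.

A lossless channel, however, also stores the sampling error. A round-trip delay $h$ holds $h/\varepsilon$ samples, and most of the corresponding modes are almost undamped. Reducing the step lowers the noise per mode but raises the number of modes. It is therefore natural to ask how rarely a generator can be updated, and whether a smaller step compensates for rarer updates.

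Three lines of research are related to this question. First, sampling can destroy passivity [5], and energy-consistent sampled wave interfaces repair this defect [6,7]. These works do not treat random coordinate updates. Second, random or asynchronous updates have been analyzed for fixed-point iterations [8] and for feedback optimization [9,10], recently with explicit timescale bounds for stochastic interconnections [11]. Like [1], these works give sufficient conditions. Third, mean-square stability under multiplicative noise has an exact spectral-radius test [12]. For the present loop, that test involves a system whose order diverges and whose damping vanishes as $\varepsilon\to0$. Moreover, mean-square instability need not affect typical trajectories [13].

This paper answers the question for the linearized, packet-based loop of Section 3. The contributions are as follows. First, we evaluate the mean-square stability boundary in closed form, with an error bound that is uniform over all delays $h\ge h_0>0$ and all i.i.d. sampling laws. For midpoint encoding, the critical probability of generator $i$ is

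$$p_i^{\rm c}=\frac1{1+a_i+\sqrt{a_ib_i}},$$

where $a_i,b_i$ are the local quantities in (9). Second, for dissipative encoding and a small common probability $p$, we obtain the critical step size with its sharp constant. It is proportional to $p^2$. Finally, for midpoint encoding and bounded delays, we show that the instability affects typical trajectories. When a single generator is randomized, $p_i^{\rm c}$ is also the almost-sure threshold.

To our knowledge, these are the first matching stability and instability conditions for randomized updates across a scattering channel. The physical picture is Nyquist's equipartition argument for a transmission line [14]. Its rigorous counterpart here is a classical identity for Aleksandrov–Clark measures [15].

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 analyzes the sampled channel. Sections 5 and 6 treat mean-square and sample-path behavior. Section 7 evaluates the threshold in an example, and Section 8 concludes.

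## 2. Notations and preliminaries

### 2.1 Mathematical notation

The symbols $^*$, $\circ$ and $\operatorname{spr}$ denote the conjugate transpose, the entrywise product and the spectral radius. Coordinate vectors are denoted by $e_i$. On the unit circle we write

$$\zeta=e^{\mathrm i\psi},\qquad \mathsf c=\cos(\psi/2),\qquad \mathsf s=\sin(\psi/2).$$

The mean of $F$ over the circle is $\langle F\rangle$, and $\|F\|_2^2=\langle\operatorname{tr}F^*F\rangle$. The constants $C,c>0$, and those implicit in $O(\cdot)$, may change between lines. Until Section 6, they depend only on the network, the dispatch problem, the gains and a fixed lower delay bound $h_0>0$.

### 2.2 Preliminaries

Let $\Xi_k$ be bounded i.i.d. diagonal matrices with mean $I$, and let $\Sigma$ be the covariance matrix of their diagonal. Consider

$$X_{k+1}=\mathcal AX_k+\mathcal Bw_k,\qquad w_k=(\Xi_k-I)f_k,\qquad f_k=\mathcal FX_k.\tag{1}$$

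We call (1) *mean-square stable* if $\mathbb E\|X_k\|^2$ decays exponentially for every $X_0$. We call it *mean-square unstable* if this quantity grows exponentially for some $X_0$. Put $H_j=\mathcal F\mathcal A^{j-1}\mathcal B$ and $H(\zeta)=\sum_{j\ge1}H_j\zeta^{-j}$. The first lemma is a form of the criterion in [12].

**Lemma 2.1 (Loop gain).** *Suppose $\operatorname{spr}\mathcal A<1$, and let $\mathcal L(Y)=\langle H(\Sigma\circ Y)H^*\rangle$. Then (1) is mean-square stable if $\operatorname{spr}\mathcal L<1$, and mean-square unstable if $\operatorname{spr}\mathcal L>1$.*

*Proof.* Second moments evolve under
$$\mathcal T(P)=\mathcal AP\mathcal A^\top+\mathcal B\big(\Sigma\circ(\mathcal FP\mathcal F^\top)\big)\mathcal B^\top.$$
A number $\lambda\ge1$ is an eigenvalue of $\mathcal T$ exactly when $1$ is an eigenvalue of $\mathcal L_\lambda(Y)=\sum_j\lambda^{-j}H_j(\Sigma\circ Y)H_j^\top$. These maps preserve positive semidefiniteness, so their spectral radii are eigenvalues. The function $\operatorname{spr}\mathcal L_\lambda$ is continuous and nonincreasing, equals $\operatorname{spr}\mathcal L$ at $\lambda=1$, and tends to zero. Both claims follow. ∎

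Section 6 uses two further standard facts. The first is van der Corput's estimate [16, Ch. VIII]. The second follows from the 2-smoothness of $\ell^q$ with $q$ of order $\log n$ [17].

**Lemma 2.2 (Two standard estimates).**

(i) *If $F$ is smooth and real with $|F'''|\ge\lambda>0$ on an interval, and $g$ is smooth with compact support in it, then $|\int ge^{\mathrm iF}|\le C\lambda^{-1/3}\int|g'|$.*

(ii) *A martingale $Y_k$ in $\mathbb R^n$, $n\ge2$, satisfies*
$$\mathbb E\|Y_k\|_\infty^2\le C\log n\ \mathbb E\Big(\|Y_0\|_\infty^2+\sum_{j<k}\|Y_{j+1}-Y_j\|_\infty^2\Big).$$

## 3. Problem Formulation

### 3.1 Plant and Controller Dynamics

All variables are deviations from an optimal equilibrium. As in [1], the plant is the swing model, terminated by a scattering port of impedance $\eta>0$:

$$\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+G\big(\sqrt{2\eta}\,\sigma_p^--\eta G^\top\omega\big),\qquad \sigma_p^+=\sigma_p^--\sqrt{2\eta}\,G^\top\omega.\tag{2}$$

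Here $M,D\succ0$ are diagonal, $L$ is the Laplacian of a connected network, and $G$ assigns the $n_g$ generators to buses. Superscripts $-$ and $+$ denote received and transmitted waves.

Following the local analysis in [1, Section 5], we fix the active constraints. Let $\mathcal G\ne\emptyset$ be the set of unsaturated generators, so that $u_i=0$ for $i\notin\mathcal G$. The linearized controller is

$$\begin{aligned}
\tau_i\dot u_i&=-\big[Qu+G^\top\lambda+\kappa G^\top(Gu-L\phi)+y\big]_i,\qquad i\in\mathcal G,\\
\tau_\phi\dot\phi&=L\lambda+\kappa L(Gu-L\phi)-Z^\top\pi,\\
\tau_\lambda\dot\lambda&=Gu-L\phi,\qquad \tau_\pi\dot\pi=Z\phi .
\end{aligned}\tag{3}$$

The gains $\tau$ are positive and diagonal, and $\kappa>0$. The vector $\pi$ collects the multipliers of the tie-line and active line constraints, whose Jacobian $Z$ satisfies $Z\mathbf 1=0$. We abbreviate (3) as $\dot z=f(z,y)$. The model is exact for quadratic costs as long as the active set is unchanged. All results below concern this linear model.

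**Assumption 3.1.** The generators are at distinct buses, so $G^\top G=I$. The cost is separable, with Hessian $Q=\operatorname{diag}(Q_i)\succ0$.

This assumption is in force throughout, and it holds in the benchmark of [1]. We write $M_i,D_i$ for the inertia and damping at the bus of generator $i$.

### 3.2 Sampled Interface and Randomized Updates

At each step a set of coordinates is drawn from a fixed law, independently of the past. Coordinate $j$ is included with probability $p_j\ge p_{\min}>0$. The $j$th diagonal entry of $\Xi_k$ is $1/p_j$ if $j$ is included, and zero otherwise. This covers the one-block rule of [1] and the full update $\Xi_k=I$. The index $i\in\mathcal G$ also labels the coordinate $u_i$.

The controller uses the decoding and update rules of [1]:

$$y_k=\big(u_k-\sqrt{2\eta}\,\sigma^-_{o,k}\big)/\eta,\qquad z_{k+1}=z_k+\varepsilon\Xi_kf_k,\qquad f_k=f(z_k,y_k).\tag{4}$$

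In [1] the interface remains in continuous time. A digital link requires a packet rule, and we use

$$\begin{aligned}
\sigma^+_{o,k}&=\sqrt{2/\eta}\,\big((1-\vartheta)u_k+\vartheta u_{k+1}\big)-\sigma^-_{o,k},\\
\sigma_p^-(t)&=\sigma^+_{o,k-N_u}\quad\text{for }k\varepsilon\le t<(k+1)\varepsilon,\\
\sigma^-_{o,k+N_\omega}&=\frac1\varepsilon\int_{k\varepsilon}^{(k+1)\varepsilon}\sigma_p^+(t)\,dt .
\end{aligned}\tag{5}$$

Here $N_u,N_\omega\ge1$ are integers and $N=N_u+N_\omega$. The round-trip delay is $h=N\varepsilon\ge h_0$, and $\vartheta\in[1/2,1]$.

**Remark 3.1.** The *midpoint encoding* $\vartheta=1/2$ transmits the interval mean of the wave of [1] when $u$ is interpolated linearly. The choice $\vartheta=1$ transmits the new set-point. By (12) below, $\vartheta>1/2$ adds numerical dissipation. The excluded range $\vartheta<1/2$ has an energy leak of the kind studied in [5], even without randomization.

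### 3.3 Energy Coordinates

Replace $z$ by $\tau^{1/2}z$ and rescale $f$ accordingly. This diagonal change commutes with $\Xi_k$. Put $x=\operatorname{col}(L^{1/2}\theta,M^{1/2}\omega)$, with the first component in $\mathbf 1^\perp$. Then

$$f=A_oz+B_o\sigma_o^-,\qquad \sqrt{2/\eta}\,u=B_o^\top z,\qquad \dot x=A_px+B_p\sigma_p^-,\qquad \sigma_p^+=\sigma_p^--B_p^\top x.$$

For either subscript, $A+A^\top=-2\Delta-BB^\top$, where

$$z^\top\Delta_oz=u^\top Qu+\kappa\|Gu-L\phi\|^2,\qquad x^\top\Delta_px=\omega^\top D\omega.\tag{6}$$

Assumption 3.1 gives

$$\begin{aligned}
B_o^\top B_o&=\operatorname{diag}(\alpha_i),& B_o^\top A_oB_o&=-\operatorname{diag}(\alpha_i\mu_i),\\
B_p^\top B_p&=\operatorname{diag}(\beta_i),& B_p^\top A_pB_p&=-\operatorname{diag}(\beta_i\ell_i),
\end{aligned}\tag{7}$$

with

$$\alpha_i=\frac2{\eta\tau_i},\qquad \mu_i=\frac{Q_i+\kappa+1/\eta}{\tau_i},\qquad \beta_i=\frac{2\eta}{M_i},\qquad \ell_i=\frac{D_i+\eta}{M_i}.\tag{8}$$

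For $i\notin\mathcal G$ we set $\alpha_i=0$ and $\mu_i=1$.

**Lemma 3.1 (Stability of the terminations).** *The matrix $A_p$ is Hurwitz. The ranges of $A_o$ and $B_o$ lie in $(\ker A_o)^\perp$, and $A_o$ is Hurwitz on that subspace.*

*Proof.* By (6), an eigenvector of $A_p$ with eigenvalue on the imaginary axis has $\omega=0$. Then $L\theta=0$, so $x=0$.

Such an eigenvector of $A_o$ has $u=0$ and $L\phi=0$, hence $Z\phi=0$. If the eigenvalue is nonzero, the multiplier equations give $\lambda=\pi=0$, and then $\phi=0$. If it is zero, then $\Delta_oz=0$ and $B_o^\top z=0$, so $A_o^\top z=0$. ∎

Let $\Pi$ be the orthogonal projector onto $(\ker A_o)^\perp$. It removes the angle reference and any nonuniqueness of the multipliers. Let $X_k$ collect $\Pi z_k$, $x(k\varepsilon)$ and the $N$ packets in transit. The loop then has the form (1), with $\Sigma_{jj}=1/p_j-1$. The matrix $\mathcal A$ describes both the mean dynamics and the full-update loop.

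The results are expressed through the following quantities, defined for $i\in\mathcal G$:

$$\begin{gathered}
a_i=\eta(Q_i+\kappa)+\frac{\eta^3\tau_i^2D_i}{M_i^2},\qquad
b_i=\frac{\eta^3\tau_i^2(D_i+\eta)}{3M_i^2}+\frac{(4\vartheta-2)\eta\tau_i}{\varepsilon},\\
\Gamma_i=a_i+\sqrt{a_ib_i},\qquad \gamma_i=\frac{1/p_i-1}{\Gamma_i},\qquad \gamma=\max_{i\in\mathcal G}\gamma_i .
\end{gathered}\tag{9}$$

## 4. Wave-Domain Analysis of the Sampled Channel

### 4.1 Round-Trip Dissipation

We first determine the energy that a wave loses in one round trip. Set

$$\delta=(\zeta-1)/\varepsilon,\qquad \chi=1-\vartheta+\vartheta\zeta,\qquad \Phi=(\delta I-A_o)^{-1}\Pi,$$

where the inverse is taken on $(\ker A_o)^\perp$. On the circle, $\operatorname{Re}\delta=-\varepsilon|\delta|^2/2$. Lemma 3.1 therefore gives $\|\Phi\|\le C/(1+|\delta|)$ for small $\varepsilon$.

In the mean dynamics, the controller reflects packets with transfer function $S_o=\chi B_o^\top\Phi B_o-I$. Let $S_p$ be the corresponding function of the plant, including the hold and the average. Define

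$$R=S_pS_o,\qquad \Lambda=I-R^*R,\qquad W=(I-\zeta^{-N}R)^{-1}.$$

The characteristic polynomial of $\mathcal A$ is

$$P(\zeta)=P_0(\zeta)\,\zeta^{Nn_g}\det(I-\zeta^{-N}R),\tag{10}$$

where $P_0$ is that of the two sampled terminations. Its degree $n_0$ is fixed. For small $\varepsilon$, its roots are of the form $1+O(\varepsilon)$ and lie in the open unit disk.

**Lemma 4.1 (Round-trip loss).** *There is a constant $K\ge1$ such that the following holds for small $\varepsilon$.*

(i) *There are proper rational functions $r_i$, with $|r_i|<1$ on $|\zeta|\ge1$, such that on the part of the circle where $|\delta|\ge K$,*
$$R=\operatorname{diag}(r_i)+O(|\delta|^{-3}),\qquad S_p=I+O(|\delta|^{-1}),\qquad 1-|r_i|^2\ge c|\delta|^{-2},$$
$$1-|r_i|^2=\big(1+O(|\delta|^{-1})\big)\,\alpha_i^2\,\frac{a_i\mathsf c^2+b_i\mathsf s^2}{|\delta|^2}\qquad(i\in\mathcal G).\tag{11}$$

(ii) *If $\vartheta=1/2$ and $|\delta|\ge K$, then $R=-\operatorname{diag}\big(e^{\mathrm i\varepsilon d_i\cot(\psi/2)}\big)+O(|\delta|^{-2})$, where $d_i=(\alpha_i+\beta_i)/2>0$.*

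(iii) *On the whole circle, $\Lambda\succeq c\min(|\delta|^2,|\delta|^{-2})I$. Moreover, $\operatorname{spr}\mathcal A<1$.*

*Proof.* (i) Let $z=\Phi B_o\sigma$. Then
$$\|\sigma\|^2-\|S_o\sigma\|^2=2\operatorname{Re}(\bar\chi z^*B_o\sigma)-|\chi|^2\|B_o^\top z\|^2.$$
Substitute $B_o\sigma=\delta z-A_oz$, and use $1=\chi-\vartheta\varepsilon\delta$ and $2\operatorname{Re}(\bar\chi\delta)=(2\vartheta-1)\varepsilon|\delta|^2$. This gives

$$\|\sigma\|^2-\|S_o\sigma\|^2=(2\vartheta-1)\varepsilon|\delta|^2\|z\|^2+2|\chi|^2z^*\Delta_oz+2\vartheta\varepsilon\operatorname{Re}(\delta\bar\chi\,z^*A_oz).\tag{12}$$

For the plant, let $S(s)=I-B_p^\top(sI-A_p)^{-1}B_p$. Take $0<|\psi|\le\pi$. The held sequence $\zeta^k$ has a Fourier expansion in the frequencies $\nu_n=(\psi+2\pi n)/\varepsilon$, with coefficients of squared modulus $\varpi_n=|\delta|^2/\nu_n^2$. Averaging the response gives

$$S_p=\sum_{n\in\mathbb Z}\varpi_nS(\mathrm i\nu_n).\tag{13}$$

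The series $\sum_n(t+\pi n)^{-2}=\sin^{-2}t$ and its first two derivatives yield

$$\sum\varpi_n=1,\qquad \sum\frac{\varpi_n}{\nu_n}=\frac\varepsilon2\cot\frac\psi2,\qquad \sum\frac{\varpi_n}{\nu_n^2}=\frac{\mathsf c^2+\mathsf s^2/3}{|\delta|^2}.\tag{14}$$

Define $r_i=s_{p,i}s_{o,i}$, where

$$s_{o,i}=\frac{\alpha_i\chi}{\delta+\mu_i}-1,\qquad s_{p,i}=1-\sum_n\frac{\varpi_n\beta_i}{\mathrm i\nu_n+\ell_i}.$$

These are the sampled reflections of stable first-order systems. Since $|\nu_n|\ge|\delta|$, expanding the resolvents and using (7) gives the stated expansions of $R$ and $S_p$. Since $0<\beta_i<2\ell_i$, we have $|s_{p,i}|<1$ on the circle. By (14),

$$1-|s_{p,i}|^2=\frac{4\eta}{M_i^2|\delta|^2}\Big(D_i\mathsf c^2+\frac{D_i+\eta}3\mathsf s^2\Big)+O(|\delta|^{-4}).$$

For $i\notin\mathcal G$ we have $s_{o,i}=-1$. For $i\in\mathcal G$, the scalar case of (12) gives

$$1-|s_{o,i}|^2=\frac{\alpha_i^2}{|\delta+\mu_i|^2}\Big((1-\vartheta\varepsilon\mu_i)\frac{(4\vartheta-2)\eta\tau_i}{\varepsilon}\mathsf s^2+\eta(Q_i+\kappa)|\chi|^2\Big)\ge0.$$

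Now use
$$1-|r_i|^2=(1-|s_{o,i}|^2)+|s_{o,i}|^2(1-|s_{p,i}|^2),\qquad |\chi|^2=\mathsf c^2+(2\vartheta-1)^2\mathsf s^2.$$
Since $|s_{o,i}|=1+O(|\delta|^{-1})$, $(2\vartheta-1)^2\le C\varepsilon b_i$ and $\varepsilon\le2/|\delta|$, we obtain (11) and the lower bound for $K$ large. The maximum principle extends $|r_i|<1$ to $|\zeta|\ge1$.

(ii) For $\vartheta=1/2$ we have $\chi/\delta=-\mathrm i(\varepsilon/2)\cot(\psi/2)$. Together with (14), this gives $r_i=-1-\mathrm i\varepsilon d_i\cot(\psi/2)+O(|\delta|^{-2})$, which proves the claim.

(iii) For $|\delta|\ge K$, the bound follows from (i) after increasing $K$.

Let $|\delta|\le K$, so that $|\chi|\ge1/2$ for small $\varepsilon$. In (12), use
$$|z^*A_oz|\le|\delta|\|z\|^2+\|B_o^\top z\|\|\sigma\|,\qquad \|B_o^\top z\|^2\le Cz^*\Delta_oz.$$
Young's inequality gives $\|S_o\|^2\le1+C\varepsilon|\delta|^2$.

For the plant, $\|\sigma\|^2-\|S(\mathrm i\nu)\sigma\|^2=2\omega^*D\omega$, and (2) gives $\|\sigma\|\le C(|\nu|+|\nu|^{-1})\|\omega\|$. Thus (13) is a convex combination of contractions, with $\varpi_0\ge4/\pi^2$ and $|\delta|\le|\nu_0|\le\pi|\delta|/2$. It follows that $\|S_p\|^2\le1-c|\delta|^2$. This proves the bound on $\Lambda$ for small $\varepsilon$.

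By (10) and the maximum principle, it remains to exclude the root $\zeta=1$. There both reflections are contractions, so $R(1)\sigma=\sigma$ forces both losses to vanish. Then $u=0$ and $\omega=0$. Hence $S_o\sigma=-\sigma$ and $S_p(-\sigma)=-\sigma$, which gives $\sigma=0$. ∎

### 4.2 Equipartition

The resolvent $W$ has many sharp peaks, whose positions depend on the delay. The next lemma integrates over them without locating them. Define the densities

$$m=\operatorname{tr}(W^*\Lambda W),\qquad m_i=\frac{1-|r_i|^2}{|1-\zeta^{-N}r_i|^2}.$$

**Lemma 4.2 (Equipartition).** *The nonnegative functions $m/n_g$ and $m_i$ have mean one, and their Fourier coefficients of order $0<|j|<N$ vanish. Furthermore,*

$$\Big\langle\frac{1+m+m_i}{1+|\delta|^2}\Big\rangle\le C\varepsilon.\tag{15}$$

*Proof.* Since $\zeta^{-N}RW=W-I$, we have $W^*\Lambda W=W+W^*-I$. The function $W-I$ is analytic on $|\zeta|\ge1$ and is $O(\zeta^{-N})$ at infinity. This proves the first statement for $m$, and the same argument applies to $m_i$.

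Testing against translates of the Fejér kernel of degree $N-1$ shows that each density gives mass $O(1/N)$ to every arc of length $1/N$. Since $|\delta|\ge c|\psi|/\varepsilon$ for $|\psi|\le\pi$, summing over such arcs bounds the left side of (15) by $C(1/N+\varepsilon)$. Finally, $1/N\le\varepsilon/h_0$. ∎

## 5. Mean-Square Analysis of the RBC Implementation

### 5.1 Gain of the sampling error

Eliminating the waves gives the transfer function from the sampling error $w$ to the update direction $f$:

$$H=A_o\Phi+\zeta^{-N}\chi\delta\,\Phi B_oWS_pB_o^\top\Phi.\tag{16}$$

The first term has squared norm $O(\varepsilon)$, which is the usual small-step estimate. The second term is the error returned by the channel.

**Lemma 5.1 (Decoupled gain).** *On the circle, $\|H\|^2\le C(1+m)$. There is a diagonal matrix function $H^0$, with nonzero entries $H^0_i$ only for $i\in\mathcal G$, such that*

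$$\|H-H^0\|_2\le C\sqrt\varepsilon,\qquad \|H_i^0\|_2=\Gamma_i^{-1/2}+O(\sqrt\varepsilon).$$

*Proof.* Lemma 4.1(iii) gives

$$\min(|\delta|^2,|\delta|^{-2})\,\|W\|^2\le Cm.\tag{17}$$

With (16), this proves the first bound.

Let $W_0=\operatorname{diag}\big((1-\zeta^{-N}r_i)^{-1}\big)$. Define $H^0=\zeta^{-N}\chi\delta^{-1}B_oW_0B_o^\top$ for $|\delta|\ge K$, and $H^0=0$ elsewhere. For $|\delta|\ge K$ we have $\|W_0\|\le C|\delta|^2$, and therefore

$$W-W_0=\zeta^{-N}W\big(R-\operatorname{diag}(r_i)\big)W_0=O(\|W\|/|\delta|).$$

Also $\delta\Phi=\Pi+O(|\delta|^{-1})$ and $S_p=I+O(|\delta|^{-1})$. Hence $\|H-H^0\|\le C(|\delta|^{-1}+|\delta|^{-2}\|W\|)$ in this range. By (17), on the whole circle,
$$\|H-H^0\|^2\le C\,\frac{1+m}{1+|\delta|^2}.$$
Now (15) gives the first norm estimate.

Put $g_i=\mathsf c^2/(a_i\mathsf c^2+b_i\mathsf s^2)\le1/a_i$. From (11) and $(2\vartheta-1)^2\le C\varepsilon b_i$, we have everywhere

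$$|H_i^0|=\sqrt{g_im_i}+O\Big(\sqrt\varepsilon+\frac1{1+|\delta|}\Big)\sqrt{m_i}.$$

By Lemma 4.2, $\|H_i^0\|_2=\langle g_im_i\rangle^{1/2}+O(\sqrt\varepsilon)$.

The function $\sqrt{a_ib_i}/(a_i\mathsf c^2+b_i\mathsf s^2)$ is the Poisson kernel $\sum_j\rho^{|j|}\zeta^j$, with
$$\rho=\frac{\sqrt{b_i}-\sqrt{a_i}}{\sqrt{b_i}+\sqrt{a_i}}.$$
Consequently $\langle g_i\rangle=(1+\rho)/(2\sqrt{a_ib_i})=1/\Gamma_i$. Since $c\le b_i\le C/\varepsilon$, we have $|\rho|\le1-c\sqrt\varepsilon$. The Fourier coefficients of $m_i$ have modulus at most one, so Lemma 4.2 and $N\ge h_0/\varepsilon$ give

$$|\langle g_im_i\rangle-\langle g_i\rangle|\le C\sum_{j\ge N}(1-c\sqrt\varepsilon)^{j-1}=O(\varepsilon).\qquad∎$$

### 5.2 The stability boundary

Lemma 5.1 reduces the loop gain to one number per generator, which leads to the main result.

**Theorem 5.1 (Sharp mean-square criterion).** *Consider the loop (2)–(5) under Assumption 3.1, and fix $h_0>0$. There exist $\varepsilon_0,C_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, all $h\ge h_0$, all $\vartheta\in[1/2,1]$ and every sampling law.*

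(i) *The full-update loop is exponentially stable.*

(ii) *The randomized loop is mean-square stable if $\sqrt\gamma<1-C_0\sqrt{\varepsilon/p_{\min}}$.*

(iii) *It is mean-square unstable if $\sqrt\gamma>1+C_0\sqrt{\varepsilon/p_{\min}}$.*

*Proof.* Part (i) is Lemma 4.1(iii).

Let $\mathcal L^0$ be the operator of Lemma 2.1 with $H$ replaced by $H^0$. It multiplies the $(i,j)$ entry of its argument by $\Sigma_{ij}\langle H_i^0\overline{H_j^0}\rangle$, so it is normal for the Frobenius inner product. By the Cauchy–Schwarz inequality, its spectral radius is
$$\gamma'=\max_i\Sigma_{ii}\|H_i^0\|_2^2.$$

Put $\bar\varepsilon=\varepsilon/p_{\min}$. Lemma 5.1 gives $\sqrt{\gamma'}=\sqrt\gamma+O(\sqrt{\bar\varepsilon})$. After column $j$ is scaled by $\Sigma_{jj}^{1/2}$, the functions $H^0$ and $H-H^0$ have norms $O(\sqrt{\gamma'})$ and $O(\sqrt{\bar\varepsilon})$. Since $|\Sigma_{ij}|^2\le\Sigma_{ii}\Sigma_{jj}$,

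$$\|\mathcal L-\mathcal L^0\|\le C\big(\sqrt{\gamma'\bar\varepsilon}+\bar\varepsilon\big).$$

By normality, the spectrum of $\mathcal L$ lies in the disks of this radius about the eigenvalues of $\mathcal L^0$. By continuity along the segment from $\mathcal L^0$ to $\mathcal L$, each connected component of their union contains an eigenvalue of $\mathcal L$. The number of disks is at most $(\dim z)^2$, which is independent of $\varepsilon$ and $N$. Hence
$$|\operatorname{spr}\mathcal L-\gamma'|\le C\big(\sqrt{\gamma'\bar\varepsilon}+\bar\varepsilon\big).$$
Treating the cases $\gamma'\ge\bar\varepsilon$ and $\gamma'<\bar\varepsilon$ separately gives $\sqrt{\operatorname{spr}\mathcal L}=\sqrt\gamma+O(\sqrt{\bar\varepsilon})$. Lemma 2.1 completes the proof. ∎

The criterion takes different forms for midpoint and dissipative encoding.

**Corollary 5.1 (Critical probability).** *Let $\vartheta=1/2$ and $p_i^{\rm c}=1/(1+\Gamma_i)$, and fix the sampling law. For all sufficiently small $\varepsilon$, uniformly in $h\ge h_0$, the loop is*

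- *mean-square stable if $p_i>p_i^{\rm c}$ for every $i\in\mathcal G$;*
- *mean-square unstable if $p_i<p_i^{\rm c}$ for some $i\in\mathcal G$.*

*In particular, suppose that one block is updated per step, the unsaturated generators lie in distinct blocks, and $\sum_{i\in\mathcal G}p_i^{\rm c}>1$. Then every choice of block probabilities is mean-square unstable for all sufficiently small steps.*

*Proof.* For $\vartheta=1/2$, $\gamma$ does not depend on $\varepsilon$, and $\gamma_i<1$ is equivalent to $p_i>p_i^{\rm c}$. The last statement follows from $\sum_{i\in\mathcal G}p_i\le1$. ∎

**Corollary 5.2 (Quadratic step-size law).** *Fix $\vartheta>1/2$, let $p_j=p$ for all $j$, and set*

$$\varepsilon_{\rm c}=(4\vartheta-2)\,\eta\,p^2\min_{i\in\mathcal G}\tau_ia_i.$$

*There is $\varepsilon_1>0$ such that, for each $s\in(0,1)$, all sufficiently small $p$ and all $h\ge h_0$, the loop is mean-square stable for $\varepsilon\le(1-s)\varepsilon_{\rm c}$ and mean-square unstable for $(1+s)\varepsilon_{\rm c}\le\varepsilon\le\varepsilon_1$.*

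*Proof.* Put $t=(\varepsilon/\varepsilon_{\rm c})^{1/4}$. With constants now depending on $\vartheta$, (9) gives
$$\sqrt\gamma\pm C_0\sqrt{\varepsilon/p}=t\big(1+O(p+\varepsilon^{1/4})\big).$$
For small $\varepsilon_1$ and $p$, the last factor exceeds $2/3$, which settles the case $t\ge2$. For $t\le2$ we have $\varepsilon=O(p^2)$, so the factor is $1+O(\sqrt p)$. ∎

**Remark 5.1.** In Corollary 5.2, stability with $\varepsilon\le\varepsilon_1$ requires $p/\varepsilon\ge c/p$ expected updates per coordinate and unit time. The full-update loop needs only a constant number. Thus sufficiently sparse updating increases the total work.

**Remark 5.2.** Corollary 5.1 shows that the small-step conclusion of [1, Theorem 5.1] does not carry over to the midpoint packet realization. The argument there uses a nominal Lyapunov decrease of order $\varepsilon$ per step. By (11), most frequencies lose only a fraction $O(\varepsilon^2)$ of their energy in a whole round trip. The filtered interface of [1, Section 6] is not covered by these results.

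## 6. Sample-Path Instability

A second moment can grow because of rare events alone. This section shows that the instability found above affects typical trajectories. Throughout, $\vartheta=1/2$, $h_0\le h\le h_1$, and $\varepsilon$ is small. The sampling law is fixed, with $\gamma>1$ and $\gamma_i\ne1$ for all $i\in\mathcal G$. Constants may now also depend on this law and on $h_1$.

### 6.1 Dispersion

By Lemma 4.1(ii), each round trip shifts the phase by a frequency-dependent amount. We show that this prevents energy from staying concentrated in a few packets. For a sequence $v$, put

$$[v]^2=\sum_{n\ge0}\max_{j\in I_n}\|v_j\|^2,\qquad I_n=\{nN,\dots,(n+1)N-1\}.$$

**Lemma 6.1 (Delocalization).** *For all real vectors $e$ and $X$, the sequence $v_j=e^\top\mathcal A^jX$, $j\ge0$, satisfies $[v]^2\le C\varepsilon^{1/6}\|v\|_{\ell^2}^2$.*

*Proof.* Let $\iota=\varepsilon^{1/6}$ and $J=\lceil\varepsilon^{-3/2}\rceil$. For $\psi\in(0,2\pi)$ and $1\le i\le n_g$, define

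$$\Psi_i=N\psi-\varepsilon d_i\cot(\psi/2)+\pi,$$
$$\mathcal O_0=\{|\zeta-1|\le\iota\},\qquad \mathcal O_i=\{|1-e^{\mathrm i\Psi_i}|\le1/J\}\setminus\mathcal O_0.$$

Split the Fourier transform $\hat v$ into disjointly supported pieces, one in each of these sets and one outside their union. It suffices to bound each piece.

*Step 1: outside the sets.* Here $|\delta|^{-2}\le\varepsilon^{5/3}$. Lemma 4.1(ii) gives $\|W\|\le2J$ and $\|\Lambda\|\le C\varepsilon^{5/3}$, so $\|\Lambda W\|\le C\iota$.

Let $P^\#(\zeta)=\zeta^{\deg P}P(1/\zeta)$, which has no zeros in the closed unit disk, and put $\Theta=P/P^\#$. With $U=\zeta^{-N}R$, we have $I-U^*=(\Lambda W-U^*)(I-U)$. Hence (10) yields

$$\Theta=\frac{P_0}{\zeta^{n_0}\overline{P_0}}\cdot\frac1{\det(\zeta^{-N}\Lambda W-R^*)}=(-1)^{n_0}+O(\iota)$$

outside the sets. Here we used that the roots of $P_0$ are $1+O(\varepsilon)$ and that $R=-I+O(|\delta|^{-1})$.

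Next we use the standard orthogonality property of model spaces. On the circle, $|\hat v|=|q/P|$ for a polynomial $q$ with $\deg q<\deg P$. For $l\ge1$,

$$|\hat v|^2\Theta^l=\frac{q\,(\zeta^{\deg P}\bar q)\,\Theta^{l-1}}{(P^\#)^2}$$

extends analytically to the closed disk and vanishes at the origin. Its mean is therefore zero. Thus $\Theta$ is uniformly distributed on the circle under the measure $|\hat v|^2d\psi$. It follows that the piece outside the sets has squared $\ell^2$ norm at most $C\iota\|v\|_{\ell^2}^2$.

*Step 2: the set $\mathcal O_0$.* Let $v'$ be this piece. Bound the maximum of $|v_j'|^2$ on each window by its average plus its total variation. Since $\|v'_{\cdot+1}-v'\|_{\ell^2}\le\iota\|v'\|_{\ell^2}$, this gives $[v']^2\le(1/N+2\iota)\|v'\|_{\ell^2}^2$.

*Step 3: the sets $\mathcal O_i$.* Choose any $j_n\in I_n$. By duality, it suffices to show that the Gram matrix of the functions $e^{\mathrm ij_n\psi}$ in $L^2(\mathcal O_i)$ has norm $O(\iota)$.

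Let $g$ be a smooth nonnegative cutoff that equals one outside $\mathcal O_0$ and vanishes for $|\zeta-1|\le\iota/2$, with $g^{(l)}=O(\iota^{-l})$ for $l\le2$. The indicator of $\mathcal O_i$ is at most

$$4g\,\Big|\frac1J\sum_{l=0}^{J-1}e^{\mathrm il\Psi_i}\Big|^2.$$

The $(n,n')$ entry of the Gram matrix for this larger weight has modulus at most $\frac4J\sum_{|l|<J}|\mathcal I_l(j_n-j_{n'}+lN)|$, where

$$\mathcal I_l(\nu)=\big\langle g\,e^{\mathrm i(\nu\psi-l\varepsilon d_i\cot(\psi/2))}\big\rangle .$$

For fixed $l$ and $n$, any $N$ consecutive integers contain at most two of the arguments $\nu$. Two integrations by parts give $|\mathcal I_l(\nu)|\le C(1+|l|\varepsilon)^2\iota^{-4}\nu^{-2}$. The terms with $|\nu|\ge N$ therefore sum to at most $C\varepsilon^{-1}\iota^{-4}N^{-2}\le C\varepsilon^{1/3}$.

At most four terms have $|\nu|<N$. The third derivative of $\cot(\psi/2)$ has modulus at least $1/4$, so Lemma 2.2(i) bounds each of them by $C(|l|\varepsilon)^{-1/3}$ when $l\ne0$. Every absolute row sum is thus at most

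$$C\big(J^{-1}+(J\varepsilon)^{-1/3}+\varepsilon^{1/3}\big)\le C\iota.$$

Schur's test completes the proof. ∎

### 6.2 Growth of Typical Trajectories

Let $\mathcal J=\{j:p_j<1\}$. Since $w_k$ vanishes outside $\mathcal J$, we now restrict $f_k$, $w_k$, $\mathcal F$ and $H$ to these coordinates. Set $\gamma_j=0$ for $j\notin\mathcal G$. Split $\mathcal J$ into $\mathcal J_+=\{\gamma_j>1\}$ and $\mathcal J_-=\{\gamma_j<1\}$, with coordinate projectors $\Pi_\pm$. Define the predicted and the accumulated energies

$$V^\pm(X)=\sum_{j\ge0}\|\Pi_\pm\mathcal F\mathcal A^jX\|^2,\qquad E_k^\pm=\sum_{j<k}\|\Pi_\pm f_j\|^2.$$

Write $V_k^\pm=V^\pm(X_k)$, $V=V^++V^-$ and $E=E^++E^-$. Fix $\rho_0\in(0,1]$ with $|\gamma_j-1|\ge\rho_0$ on $\mathcal J$.

**Lemma 6.2 (Doubling).** *Suppose $V_0^-\le V_0^+=1$. Let $T$ be the first $k$ with $E_k+V_k\ge6/\rho_0$. With probability at least $1-C\varepsilon^{1/7}$, we have $T<\infty$, $V_k^+\ge1/2$ for all $k\le T$, and $V_T^-\le2\le V_T^+$.*

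*Proof.* Let $F_k\in\ell^2$ be the whole sequence $(f_j)_{j\ge0}$ as predicted at time $k$. That is, $F_k(j)=f_j$ for $j\le k$, and $F_k(j)=\mathcal F\mathcal A^{j-k}X_k$ for $j\ge k$. Then

$$\|\Pi_\pm F_k\|^2=E_k^\pm+V_k^\pm,\qquad F_{k+1}=F_k+\mathcal H_kw_k,$$

where $(\mathcal H_kw)(j)=H_{j-k}w$ for $j>k$, and zero otherwise. With $q_k^\pm=\mathcal H_k^*\Pi_\pm F_k$, the increment of $\|\Pi_\pm F_k\|^2$ is

$$2w_k^\top q_k^\pm+w_k^\top\langle H^*\Pi_\pm H\rangle w_k.$$

By Lemma 5.1, its conditional mean is $\sum_{i\in\mathcal J_\pm}\gamma_if_{k,i}^2+O(\sqrt\varepsilon)\|f_k\|^2$. Hence

$$V_k^\pm=V_0^\pm+\sum_{j<k}\sum_{i\in\mathcal J_\pm}(\gamma_i-1)f_{j,i}^2+O(\sqrt\varepsilon)E_k+\mathcal M_k^\pm,\tag{18}$$

where $\mathcal M^\pm$ are martingales starting at zero. Their squared increments are at most $C\|f_k\|^2(\|q_k^\pm\|^2+\|f_k\|^2)$.

We now show that these martingales are small up to time $T$. By the definition of $T$, both $\sup_{k<T}\|F_k\|^2$ and $\sum_{k<T}(\|f_k\|^2+\|w_k\|^2)$ are at most $C$. For arbitrary vectors $\tilde w_k$ on one window, Lemmas 5.1 and 4.2 give

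$$\Big\|\sum_{k\in I_n}\mathcal H_k\tilde w_k\Big\|^2\le C\Big\langle(1+m)\Big\|\sum_{k\in I_n}\tilde w_k\zeta^{-k}\Big\|^2\Big\rangle\le C\sum_{k\in I_n}\|\tilde w_k\|^2.\tag{19}$$

For $k\in I_n$,
$$q_k^\pm=\mathcal H_k^*\Pi_\pm F_{nN}+\sum_{nN\le l<k}\mathcal H_k^*\Pi_\pm\mathcal H_lw_l.$$
By (19), the block matrix $(\mathcal H_k^*\Pi_\pm\mathcal H_l)_{k,l\in I_n}$ has bounded norm. Its strictly lower triangular part has norm $O(\log N)$, because dyadic splitting writes it as a sum of $O(\log N)$ direct sums of submatrices. The adjoint form of (19) controls the first term. Thus, on every path,

$$\sum_{k\in I_n,\ k<T}\big(\|q_k^\pm\|^2+\|f_k\|^2\big)\le C\log^2N.$$

Since $f_j=F_{T\wedge k}(j)$ for $j<T\wedge k$, it follows that
$$\mathbb E(\mathcal M^\pm_{T\wedge k})^2\le C\log^2N\ \mathbb E\big([F_{T\wedge k}]^2\big).$$

The components of $F_0$ and of $\mathcal H_jw_j$ are shifts of sequences covered by Lemma 6.1. A shift increases $[\cdot]^2$ by a factor of at most two. Applying Lemma 2.2(ii) on each window gives

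$$\mathbb E\big([F_{T\wedge k}]^2\big)\le C\log N\Big([F_0]^2+\mathbb E\sum_{j<T}[\mathcal H_jw_j]^2\Big)\le C\varepsilon^{1/6}\log N.$$

Since $N\le h_1/\varepsilon$, Doob's inequality shows that, with probability at least $1-C\varepsilon^{1/7}$, the last two terms of (18) have total modulus at most $1/2$ for all $k\le T$. On this event,

$$V_k^+\ge\tfrac12+\rho_0E_k^+,\qquad V_k^-+\rho_0E_k^-\le\tfrac32\qquad(k\le T).$$

If $T=\infty$, then $w\in\ell^2$, so $X_k\to0$ by the stability of $\mathcal A$. This contradicts $V_k^+\ge1/2$. Hence $T<\infty$, and
$$6\le\rho_0(E_T+V_T)\le2V_T^++\tfrac32.$$
This gives $V_T^+\ge2$. ∎

Iterating Lemma 6.2 gives the sample-path result. The state $\mathcal Be_i$ below is produced from rest by one perturbation of the update of generator $i$.

**Theorem 6.1 (Sample-path instability).** *Consider the loop (2)–(5) under Assumption 3.1, with $\vartheta=1/2$ and $h_0\le h\le h_1$. Fix a sampling law with $p_j\ne p_j^{\rm c}$ for all $j\in\mathcal G$, and $p_i<p_i^{\rm c}$ for some $i\in\mathcal G$. For all sufficiently small $\varepsilon$, the following hold.*

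(i) *If $X_0=\mathcal Be_i$, then*
$$\mathbb P\Big(\sup_k\|X_k\|\ge\exp(\varepsilon^{-1/15})\,\|X_0\|\Big)\ge1-C\varepsilon^{1/14}.$$

(ii) *Suppose that every coordinate with $p_j<1$ is an unsaturated generator with $p_j<p_j^{\rm c}$. Then, for every $X_0$ outside a proper linear subspace,*
$$\liminf_{k\to\infty}\frac1k\log\|X_k\|>0\quad\text{almost surely}.$$

*Proof.* (i) Lemma 5.1 gives $V_0^+=1/\Gamma_i+O(\sqrt\varepsilon)$ and $V_0^-=O(\varepsilon)$, while $\|X_0\|\le C\varepsilon$. By homogeneity and the strong Markov property, Lemma 6.2 can be applied repeatedly. With probability at least $1-C\varepsilon^{1/14}$, it yields $\lceil\varepsilon^{-1/14}\rceil$ successive doublings of $V^+$.

It remains to show that $V(X)\le\varepsilon^{-C}\|X\|^2$. Cut the loop at $\sigma_o^-$. The open-loop free responses of $f$ and $\sigma_o^-$ have transforms bounded by $\varepsilon^{-C}\|X\|$, because the terminations and the delay lines have resolvents of norm $O(1/\varepsilon)$. Closing the loop adds $\delta\Phi B_oW$ times the second response to the first. By (17), $\|\delta\Phi B_oW\|^2\le C\varepsilon^{-2}m$, and $\langle m\rangle=n_g$. This proves the bound and hence (i).

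(ii) Here $V=V^+$. Its kernel is a proper $\mathcal A$-invariant subspace, and we take $X_0$ outside it. Lemma 6.1 gives $\|f_k\|^2\le C\varepsilon^{1/6}V_k$. Therefore, on every path,

$$\sqrt{V_{k+1}}\ge\sqrt{V_k}-C\|f_k\|\ge\sqrt{V_k/2}.$$

Normalize $V_0=1$. End an epoch at $T$ or at the first time that $V_k\le1/4$, whichever comes first, and then renormalize and restart. Throughout an epoch, $V_k\ge1/8$. By Lemma 6.2, $V$ at least doubles over the epoch with conditional probability at least $9/10$.

The function $\sqrt V$ is a norm on the quotient by $\ker V$, on which $\mathcal A$ is stable. An epoch of length $n$ therefore satisfies

$$\frac n4\le\sum_{k<n}V_k\le C'\Big(1+\sum_{k<n}\|w_k\|^2\Big)\le C'',$$

with deterministic constants that may depend on $\varepsilon$ and the delays. Thus the epochs have bounded length.

By the strong law for martingales with bounded increments, the lower density of doubling epochs is almost surely at least $9/10$. Since $\frac9{10}\log2-\frac1{10}\log8>0$, $V_k$ grows exponentially, and so does $\|X_k\|$. ∎

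**Remark 6.1.** Mean-square stability implies almost-sure exponential convergence by the Borel–Cantelli lemma. If only generator $i$ is randomized, $p_i^{\rm c}$ is therefore the small-step threshold for almost-sure stability as well. For general laws, including the one-block rule of [1], we prove the amplification in (i), but not almost-sure divergence.

## 7. Evaluation of the Threshold

This section evaluates (9) and reports no simulation. The 14-bus benchmark of [1] has $\eta=1$ and uniform sampling over 39 blocks. Its two unsaturated units have $Q_i=3$ and $Q_i=5$. The remaining parameters are not reported there, so for illustration we take $\kappa=\tau_i=M_i=D_i=1$. Midpoint encoding then gives the following values.

| $Q_i$ | $a_i$ | $b_i$ | $\Gamma_i$ | $p_i^{\rm c}$ | $\gamma_i$ at $p_i=1/39$ |
|---|---|---|---|---|---|
| 3 | 5 | 2/3 | 6.83 | 0.128 | 5.57 |
| 5 | 7 | 2/3 | 9.16 | 0.098 | 4.15 |

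With these parameters, uniform sampling is mean-square unstable for every sufficiently small step. Giving the two generator blocks probabilities $0.14$ and $0.11$ restores small-step stability for all delays $h\ge h_0$. The other blocks may share the remaining probability in any fixed positive proportions.

## 8. Conclusion

For a linearized, packet-based primal-dual frequency controller with separable costs and generators at distinct buses, this paper determined the small-step stability boundary of randomized updates across an unfiltered scattering channel. Midpoint encoding imposes a minimum update probability on each unsaturated generator, and dissipative encoding replaces that minimum by a quadratic step-size restriction. For midpoint encoding and bounded delays, dispersion makes the instability visible on typical trajectories. Almost-sure divergence for general sampling laws, and the behavior after the active set changes, remain open.
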